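\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eDef}{\hfill$\Box$}

\begin{document}

\title{On Depth Bounds Independent of the Number of Samples:\\ Residual Nets Untangle All Data in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turnpike arguments bound the required depth of a residual net in terms of reachability constants. These are unknown before training and may grow with the number $D$ of samples. We ask whether the depth needed to fit every sample of a classification task stays bounded as $D\to\infty$, if the width equals the dimension $d$ of the data. For sigmoidal activations, we show that it is either bounded or of order $\log D$. Our main result is that it is always bounded for $d=2$ and $d=3$. Without any additional neuron, a residual net steers any finite family of disjoint compact classes uniformly to their targets, however they are nested, knotted, or linked. The number of non-invertible layers is bounded explicitly by Betti numbers. For optimally trained nets, this gives a-priori depth bounds in which the task enters only through its margin, as well as generalization guarantees. No reachability assumption is needed.
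\end{abstract}

\section{Introduction}
Training a Deep Neural Net (DNN) amounts to steering many initial conditions with one input sequence. Hence it can be studied as an Optimal Control Problem (OCP) whose horizon is the depth \cite{LCTE,EGPZ}. Faulwasser, Hempel and Streif \cite{FHS} used turnpike properties of this OCP to bound the depth of residual nets of constant width. Their bound rests on a reachability assumption, whose constants they estimate after training. They proposed the $\infty$-norm as a means to remove the dependence on the number $D$ of samples, and they named a-priori estimates as the main open problem. Reachability remains a hypothesis in later turnpike results, see, e.g., \cite{GZ,PF,PHFF}.

Constructive results do not close this gap. The number of layers or switches grows linearly with $D$ in \cite{RZ,AOZ}, and roughly like $\sqrt D$ in \cite{VYS}. Entire sets are steered in \cite{ALZ}, but they are convex. Residual nets whose width equals the data dimension $d$ are universal approximators in $L^p$ \cite{LJ,ZZY}, which does not control the worst sample. The results on uniform approximation of arbitrary functions use additional coordinates \cite{TG,ZZY}.

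The difficulty at width $d$ is topological, as Olah \cite{Olah} pointed out. Invertible layers cannot free a class which is enclosed by, or linked with, another one. Obstructions of this kind are known for neural ODEs \cite{DDT}, for feed-forward nets with monotone activations \cite{Johnson,RL}, and for residual nets in certain parameter regimes \cite{KKW}. Ren and Lim \cite{RL} study width three and show that skip connections can change linking numbers. However, general classes are solid bodies with cavities and knotted tunnels, which may fill each other's complement almost entirely. The layers can fold such bodies, but the data cannot be torn, and two points with different labels must never be merged.

This paper shows that, for residual nets in dimensions two and three, there is no obstruction at all. The proof has two ingredients. First, two non-invertible layers suffice to re-route a thin handle along an arbitrary arc, while everything else stays in place. Second, finitely many such re-routings pull apart the two sides of any closed surface in three-space. The second step adapts the induction behind Fox's re-embedding theorem \cite{Fox}. Unlike there, both sides have to be kept, and every intermediate state has to be reached by the net. To the best of our knowledge, separation of arbitrary compact classes in $\R^3$ at width three has not been shown before.

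Section~\ref{sec:prob} states the problem and collects tools. Section~\ref{sec:results} contains the results, the main one being Theorem~\ref{thm:main}. Section~\ref{sec:example} gives examples, and Section~\ref{sec:conc} discusses what remains open.

\section{Training on Data Sets of Arbitrary Size}\label{sec:prob}
As in \cite{FHS}, we consider
\begin{equation}\label{eq:sys}
x_{k+1}=x_k+\sigma(A_kx_k+b_k),\qquad x_k\in\R^d,
\end{equation}
where $\sigma$ acts element-wise and $u_k=(A_k,b_k)$ is the input. Vectors and inputs carry the Euclidean norm. A \emph{net} is a map $x_0\mapsto x_L$ given by finitely many inputs, and its \emph{energy} is $\sum_k\|u_k\|^2$.

\subsection{Problem Statement}
\begin{assumption}[Sigmoidal activation]\label{ass:sigma}
The function $\sigma$ is $C^2$, odd, and bounded. It satisfies $0\le\sigma'\le L_\sigma$ and $\sigma'(0)>0$. \eDef
\end{assumption}
This assumption is in force throughout. It covers $\tanh$, which is used in \cite{FHS}.

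Let $d\ge2$. A \emph{task} consists of pairwise disjoint compact classes $K_1,\dots,K_m\subset[-1,1]^d$ and one target in $[-1,1]^d$ per class. We write $K=\bigcup_jK_j$, and $\bar x(x)$ for the target of $x\in K$. The task has \emph{margin} $\delta\in(0,1]$ if distinct classes are at least $\delta$ apart. No regularity of the classes is required.

A data set is a non-empty finite set $\mathbb X\subset K$. Its error at layer $k$ is that of the worst sample,
\[
e_k\doteq\max_{x\in\mathbb X}\|x_k(x)-\bar x(x)\|,
\]
where $x_k(x)$ solves \eqref{eq:sys} with $x_0=x$. For fixed $q,r,\gamma>0$, training means solving
\begin{equation}\label{eq:OCP}
V_N(\mathbb X)\doteq\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\big(qe_k^2+r\|u_k\|^2\big)+\gamma e_N^2 .
\end{equation}
This is the OCP of \cite{FHS}, with the $\infty$-norm over the samples in stage cost and loss. Minimizers exist by coercivity. We mark them with a star.

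\begin{definition}[Required depth and uniform reachability]
For a given task, $\hat N(\varepsilon,D)$ is the least $n\ge1$ such that $e_N^\star\le\varepsilon$ for all $N\ge n$, all data sets with at most $D$ samples, and all optimal solutions of \eqref{eq:OCP}.

The task is \emph{uniformly reachable} if, for every $\varepsilon>0$, some net $F$ satisfies $\sup_{x\in K}\|F(x)-\bar x(x)\|\le\varepsilon$. \eDef
\end{definition}
Our question is whether $\hat N(\varepsilon,D)$ is bounded in $D$.

\subsection{Preliminaries}
Manifolds, arcs, and balls are smooth, with corners rounded where necessary. Diffeomorphisms are smooth and preserve orientation. We write $S^3=\R^3\cup\{\infty\}$. Besides general position and isotopy extension, we use three classical facts.
\begin{itemize}
\item[(T1)] For $d\ge2$, any finite family of disjoint orientation-preserving embeddings of the closed $d$-ball in $\R^d$ is carried to any other such family of the same size by a diffeomorphism of $\R^d$ \cite[Ch.~8]{Hirsch}.
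\item[(T2)] A closed connected hypersurface in $\R^d$ or $S^d$ has exactly two complementary components. A circle in $\R^2$ bounds a disc, and a $2$-sphere in $S^3$ bounds a ball on each side \cite[Thm.~1.1]{Hatcher}.
\item[(T3)] For a closed connected surface $M\subset S^3$ of positive genus, there is an embedded disc which meets $M$ exactly in its boundary, and whose boundary bounds no disc in $M$ \cite{Fox}, \cite[Cor.~3.3]{Hatcher}. It is called a \emph{compressing disc}.
\end{itemize}

The next lemma is a version of known results on flows \cite{LLS,TG}. We include the proof since \eqref{eq:sys} has neither outer weights nor a step size.

\begin{lemma}[Diffeomorphisms cost no energy]\label{lem:diffeo}
Let $d\ge1$. On every compact set, every diffeomorphism of $\R^d$ is a $C^1$ limit of nets whose energy tends to zero. \eDef
\end{lemma}
\begin{proof}
Call a map \emph{free} if it has this property. Compositions and local $C^1$ limits of free maps are free.

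The layer with input $h(A,b)$ equals $x+h\sigma'(0)(Ax+b)+O(h^2)$, locally in $C^1$, and its energy is $O(h^2)$. Composing $O(1/h)$ such Euler steps shows that flows of affine vector fields are free. Hence so are all affine maps with positive determinant.

Let $w,a\in\R^d\setminus\{0\}$ and $b\in\R$. Choose a matrix $W$ with first column $w$ and $\det W>0$. For $d=1$ we first arrange $w>0$, using that $\sigma$ is odd. Choose $z$ with $a^\top z+b=0$. The layer which adds $\sigma(ha^\top Wy)$ to the first coordinate of $y$ has energy $O(h^2)$. In the coordinates $x=z+hWy$ it reads
\[
x\mapsto x+hw\,\sigma(a^\top x+b).
\]
Composing $O(1/h)$ such steps shows that flows of finite sums $\sum_iw_i\sigma(a_i^\top x+b_i)$ are free. These sums are $C^1$-dense on compact sets, since $\sigma$ is $C^1$, bounded, and non-constant \cite[Thm.~3]{Hornik}. Thus the flow of every smooth, compactly supported, time-dependent vector field is free.

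Finally, a diffeomorphism $\psi$ is isotopic to an affine one through $\psi(0)+(\psi(sx)-\psi(0))/s$, $s\in[0,1]$. We cut off the generating vector field outside the trajectories of the given compact set.
\end{proof}

The following comparison adapts the turnpike argument of \cite{FHS}.

\begin{lemma}[From feasible to optimal nets]\label{lem:OCP}
\begin{itemize}
\item[(i)] Suppose that $u_0,\dots,u_{L-1}$ achieve $e_L\le\varepsilon/2$ with $\sum_{k<L}(qe_k^2+r\|u_k\|^2)\le\hat V$. Then $e_N^\star\le\varepsilon$ whenever
\begin{equation}\label{eq:N}
N\ge\max\Big\{L,\ \frac{4\hat V}{3q\varepsilon^2}\Big\}.
\end{equation}
\item[(ii)] Every optimal net of depth $N\ge1$ is Lipschitz with constant $\exp(\kappa N)$, where $\kappa\doteq2L_\sigma\sqrt{d(q+\gamma)/r}$. \eDef
\end{itemize}
\end{lemma}
\begin{proof}
(i) Appending zero inputs gives $V_N\le\hat V+(qN+\gamma)\varepsilon^2/4$. Let $l$ minimize $e_k^\star$ over $0\le k\le N$. If $e_N^\star>e_l^\star$, then setting $u_k=0$ for $k\ge l$ would strictly reduce the cost. Hence $e_N^\star\le e_k^\star$ for all $k$, and $(qN+\gamma)(e_N^\star)^2\le V_N$. It follows that $(e_N^\star)^2\le\varepsilon^2/4+\hat V/(qN)\le\varepsilon^2$.

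(ii) Since $e_0^2\le4d$, comparison with the zero input gives $r\sum_k\|u_k^\star\|^2\le4d(q+\gamma)N$. By Cauchy--Schwarz, $\prod_k(1+L_\sigma\|A_k^\star\|)\le\exp(\kappa N)$.
\end{proof}

\section{A Topological Approach to DNN Design}\label{sec:results}

\subsection{Bounded or Logarithmic Depth}
We first reduce the question to uniform reachability, in every dimension.

\begin{theorem}[Growth of the required depth]\label{thm:dich}
Consider a task in dimension $d\ge2$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, we have $\hat N(\varepsilon,D)=O(\log D)$ as $D\to\infty$.
\item[(ii)] If the task is uniformly reachable, then $\sup_D\hat N(\varepsilon,D)<\infty$ for every $\varepsilon>0$.
\item[(iii)] Otherwise, $\hat N(\varepsilon,D)\ge(d\kappa)^{-1}\log D-O(1)$ for all sufficiently small $\varepsilon>0$. \eDef
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $h=\delta/(4\sqrt d)$, and let $\psi$ be the time-one map of $\dot s=\sin(2\pi s/h)$. Its fixed points are hyperbolic. Those in $h\mathbb Z$ repel and those in $h(\mathbb Z+\frac12)$ attract. Choose a compact interval $I\supset[-2,2]$ which $\psi$ maps into its interior. By Lemma~\ref{lem:diffeo}, there is an increasing scalar net $E:I\to I$ whose fixed points correspond to those of $\psi$ in $I$, are hyperbolic of the same type, and are displaced by at most $h/10$. With diagonal $A_k$, we can apply $E$ to all coordinates at once.

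One layer with $A=0$ and bounded $b$ shifts all coordinates by any prescribed $s\in[0,s_0]$, where $s_0=\min\{h/10,\sigma(1)\}$. The samples have at most $dD$ coordinates in total. Hence some shift places all of them at distance at least $c/D$ from the repelling points of $E$, with $c>0$ independent of the data.

After $O(\log D)$ applications of $E$, every sample lies in one of the disjoint cubes of side $2h/5$ centered in $h(\mathbb Z+\frac12)^d$. None of its coordinates has moved by more than $h$. Two samples in the same cube were thus less than $3h\sqrt d<\delta$ apart, so they belong to the same class.

There are finitely many ways to assign classes to the cubes in $I^d$. For each of them, (T1) and Lemma~\ref{lem:diffeo} provide a net which maps every cube to within $\varepsilon/2$ of its target. All states and inputs in this construction are bounded independently of the data. Hence Lemma~\ref{lem:OCP}(i) applies with $L,\hat V=O(\log D)$.

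(ii) Fix a net with error at most $\varepsilon/2$ on $K$. It provides the same $L$ and $\hat V$ for all data sets.

(iii) Let $\varepsilon$ be so small that no net has error at most $2\varepsilon$ on $K$. For large $D$, choose at most $D$ samples such that every point of $K$ is within $CD^{-1/d}$ of a sample of its class, with $C$ independent of $D$. By Lemma~\ref{lem:OCP}(ii), an optimal net of depth $N=\hat N(\varepsilon,D)$ has error at most $\varepsilon+CD^{-1/d}\exp(\kappa N)$ on $K$. This must exceed $2\varepsilon$.
\end{proof}

The net in (i) tears the classes apart between the samples. The rest of this section shows how to avoid tearing.

\subsection{Re-routing with Two Layers}
We write $x=(y,t)\in\R^{d-1}\times\R$. A \emph{chart} is a global coordinate system given by a diffeomorphism of $\R^d$.

\begin{definition}[Lift]
Let $\lambda:\R^{d-1}\to[0,\infty)$ be smooth with compact support. Let $\rho:\R\to[0,1]$ be smooth and non-decreasing, with $\rho=0$ on $(-\infty,-1]$ and $\rho=1$ near $[0,\infty)$. A \emph{lift} is a map which, in some chart, reads
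\begin{equation}\label{eq:lift}
(y,t)\mapsto\begin{cases}(y,\ t+\lambda(y)\rho(t)),&t<0,\\ (y,\ t),&t\ge0.\end{cases}
\end{equation}
The set $\supp\lambda\times\{0\}$ is its \emph{cut}. \eDef
\end{definition}
A lift is the identity outside $\supp\lambda\times[-1,0]$, and it is a local diffeomorphism away from its cut. It raises what lies just below the cut past whatever lies above.

\begin{lemma}[One layer per lift]\label{lem:lift}
On a compact set disjoint from its cut, a lift is a uniform limit of maps $\psi_2\circ f\circ\psi_1$. Here $\psi_1,\psi_2$ are diffeomorphisms, and $f$ is a layer with a single non-zero weight. \eDef
\end{lemma}
\begin{proof}
We work in the chart of the lift. Let $\eta>0$ and $\mu(y)=(\lambda(y)+\eta)/(2\sup\sigma)$. Conjugating the layer $(y,t)\mapsto(y,t-\sigma(nt))$ by $(y,t)\mapsto(y,\mu(y)t)$ gives
\[
(y,t)\mapsto\big(y,\ t-\mu(y)\,\sigma(nt/\mu(y))\big).
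\]
On a compact set disjoint from the cut, $|t|$ is bounded away from zero wherever $\lambda(y)\ne0$. As $n\to\infty$ and $\eta\to0$, these maps therefore converge uniformly on that set to
\[
Z(y,t)=\big(y,\ t-\tfrac12\lambda(y)\sign t\big).
\]
Consider the diffeomorphisms $\phi_1(y,t)=(y,t-\lambda(y)(1-\rho(t)))$ and $\phi_2(y,t)=(y,t+\frac12\lambda(y))$. The first preserves the cut and the sign of $t$. Away from the cut, \eqref{eq:lift} equals $\phi_2\circ Z\circ\phi_1$.
\end{proof}

Now let $d=3$. Lifts and compactly supported diffeomorphisms of $\R^3$ extend to $S^3$ by fixing $\infty$.

\begin{definition}[Move]
A \emph{move} on a compact set $S\subset S^3$ is a finite composition of lifts and compactly supported diffeomorphisms of $\R^3$. Each lift must be injective on the current image of $S$, and its cut must be disjoint from that image. \eDef
\end{definition}
A local diffeomorphism which is injective on a compact set is injective near it. Hence a move on $S$ is also a move on some compact neighborhood of $S$, and it embeds that neighborhood. This allows us to treat handles as arcs.

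\begin{lemma}[Re-routing an arc]\label{lem:route}
Let $S\subset S^3$ be compact. Let $c,\tilde c\subset\R^3$ be embedded arcs which coincide near both end points, and which meet $S$ exactly in these end points. Then there is a move on $S\cup c$, with at most two lifts, which is the identity near $S$ and maps $c$ onto $\tilde c$. \eDef
\end{lemma}
\begin{proof}
We gather $c$ in a small box, shape it there like a flattened copy of $\tilde c$, and then stretch it through $S$.

\emph{Step 1: the box.} Choose points $p_\pm$ in the interiors of the two common end segments. Let $c_0\subset c$ and $\tilde c_0\subset\tilde c$ be the sub-arcs between them. Push the interior of $c_0$ slightly sideways. This gives an arc $a$ from $p_-$ to $p_+$, not tangent to $c$ there, such that $a\cup c_0$ bounds a thin disc disjoint from $S$ and from $c\setminus c_0$. By general position, $a$ meets $\tilde c$ only in $p_\pm$.

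A thin tubular neighborhood of $a$ is a box $H=[-2,2]^2\times[-2,0]$ disjoint from $S$. We choose its coordinates such that
\[
p_\pm=(\pm1,0,-1),\qquad H\cap c=H\cap\tilde c=\{(\pm1,0)\}\times[-2,0],
\]
and such that $c_0$, $\tilde c_0$, and the thin disc leave $a$ upwards. Let $H^+=[-2,2]^2\times[-1,0]$. We slide $c_0$ across the thin disc, by a diffeomorphism which is the identity near $S\cup(c\setminus c_0)$. Afterwards $c_0$ is an unknotted arc in $H^+$ which meets $\partial H^+$ only in $p_\pm$.

\emph{Step 2: the chart.} By (T1), the coordinates on $H$ extend to a chart. We claim that the extension can be chosen such that
\begin{equation}\label{eq:engulf}
\tilde c_0\subset(-2,2)^2\times[-1,\infty).
\end{equation}
Identify the exterior of $H$ with $\partial H\times[0,\infty)$, such that the rays from the top face are vertical. The part of $\tilde c_0$ outside $H$ is an arc with both ends on the top face. Its projection to the sphere $\partial H$ misses a point of the bottom face. Hence an isotopy of $\partial H$, fixed near the two ends, moves the projection into the interior of the top face. Apply this isotopy on the levels $\partial H\times\{\tau\}$, tapering it off for small $\tau$, where the arc is near its ends. The resulting change of chart is the identity on $H$ and gives \eqref{eq:engulf}. We need no control of the position of $S$ outside $H$.

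\emph{Step 3: the last lift.} Let $\Lambda>0$ exceed the height of $\tilde c_0$. Choose $\lambda$ supported in $(-2,2)^2$ and equal to $\Lambda$ near the vertical projection of $\tilde c_0$. The map $t\mapsto t+\Lambda\rho(t)$ is a diffeomorphism from $[-1,0)$ to $[-1,\Lambda)$. Hence there is an arc $c_1\subset H^+$, meeting $\partial H^+$ only in its ends $p_\pm$, which the lift \eqref{eq:lift} maps onto $\tilde c_0$. This lift is the identity outside $H^+$. Its cut lies in the top face of $H$ and thus misses $S\cup(c\setminus c_0)\cup c_1$. It maps the latter set bijectively onto $S\cup\tilde c$.

\emph{Step 4: the first lift.} It remains to turn $c_0$ into $c_1$ inside $H^+$. After a small isotopy, the vertical projection of $c_1$ is a regular diagram, apart from the vertical end segments. Change crossings so that the diagram becomes descending. The resulting arc is unknotted, so $c_0$ can be isotoped to it relative to $\partial H^+$. We position it such that, at each changed crossing, the two strands lie just below and just above the plane $t=-\frac12$. One lift, whose cut consists of small discs in this plane around these crossings, raises all the lower strands above the upper ones. This lift is supported in the interior of $H^+$ and is injective on the arc. The image has the diagram of $c_1$, and a further isotopy in $H^+$ carries it to $c_1$.
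\end{proof}

\subsection{Pulling Apart the Two Sides of a Surface}
The next result is the core of the argument. The arcs $G$ in its statement are needed for the induction. They represent handles which have been set aside at earlier stages and must be carried along intact.

\begin{proposition}[Splitting]\label{prop:split}
Let $W\cong M\times[0,1]$ be a thickened closed connected surface of genus $g$ in $S^3$. Let $X$ and $Y$ be the closures of the two components of $S^3\setminus W$. Let $G$ be a finite union of disjoint arcs properly embedded in $W$. Then there is a move $\Psi$ on $X\cup Y\cup G$, with at most $\max\{0,4g-2\}$ lifts, such that a $2$-sphere separates $\Psi(X)$ from $\Psi(Y)$. \eDef
\end{proposition}
The sphere is allowed to meet $\Psi(G)$. By (T2), the conclusion means that $\Psi(X)$ lies in the interior of a ball disjoint from $\Psi(Y)$.

\begin{proof}
We use induction on $g$. For $g=0$, take the identity and the sphere $M\times\{\frac12\}$.

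Let $g\ge1$. By (T3) and the symmetry of the statement, we may assume that $\partial X$ has a compressing disc in $X$. Let $Q\cong\Delta\times[-1,1]$, with $\Delta$ the unit disc, be a product neighborhood of it in $X$. We choose $Q$ disjoint from $\infty$ and from the end points of $G$. Let $X'$ be the closure of $X\setminus Q$, and let $c=\{0\}\times[-1,1]$ be the core of the handle $Q$. Put
\[
S'\doteq X'\cup c\cup Y\cup G.
\]
We first find a move $\Phi$ on $S'$ and a ball $B\subset S^3$ with
\begin{equation}\label{eq:ball}
\Phi(X')\subset\operatorname{int}B,\qquad B\cap\Phi(Y)=\emptyset .
\end{equation}
We distinguish two cases.

Case (i): $\partial X'$ is connected. Then it has genus $g-1$. Let $W'$ be a thin outer collar of $X'$, and let $Y'$ be the closure of $S^3\setminus(X'\cup W')$. We choose the collar such that $Y\subset Y'$ and such that $G\cup c$ meets $W'$ in finitely many disjoint proper arcs. The induction hypothesis for $W'$ and these arcs gives a move on $X'\cup Y'\cup G\cup c\supset S'$ which satisfies \eqref{eq:ball}. It uses at most $4g-4$ lifts.

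Case (ii): $\partial X'$ has two components $M_1,M_2$. Their genera satisfy $g_1+g_2=g$. Both are positive, because the boundary of the compressing disc bounds no disc in $\partial X$. The arc $c$ joins $M_1$ to $M_2$. If $X'$ were connected, then $c$ and a path in $X'$ would form a loop crossing $M_1$ exactly once, contradicting (T2). Hence $X'$ has two components $X_1,X_2$, with $\partial X_i=M_i$. Choose thin outer collars $W_1,W_2$ as in Case (i), disjoint from each other and from $Y$.

Let $Y_1$ be the closure of $S^3\setminus(X_1\cup W_1)$. It contains $X_2\cup W_2\cup Y$. The induction hypothesis gives a move $\Phi_1$ on $X_1\cup Y_1\cup G\cup c$ and a ball $B_1$ with
\[
\Phi_1(X_1)\subset\operatorname{int}B_1,\qquad B_1\cap\Phi_1(Y_1)=\emptyset .
\]

Since $\Phi_1$ is an embedding, $\Phi_1(W_2)$ is a thickened surface of genus $g_2$, which meets $\Phi_1(G\cup c)$ in disjoint proper arcs. One of its sides is $\Phi_1(X_2)$. The other side, $Y_2$, contains the disjoint sets $B_1$ and $\Phi_1(Y)$. The induction hypothesis gives a move $\Phi_2$ on $\Phi_1(X_2\cup G\cup c)\cup Y_2$ and a ball $B_2$ with
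\[
\Phi_2(\Phi_1(X_2))\subset\operatorname{int}B_2,\qquad B_2\cap\Phi_2(Y_2)=\emptyset .
\]

Then $\Phi=\Phi_2\circ\Phi_1$ is a move on $S'$ with at most $(4g_1-2)+(4g_2-2)=4g-4$ lifts. As $\Phi_2$ embeds all of $Y_2$, the set $\Phi_2(B_1)$ is a ball. The three sets $\Phi_2(B_1)$, $B_2$, and $\Phi(Y)$ are pairwise disjoint. The manifold $\Phi(Y)$ has connected boundary, so its complement is connected by (T2). We join the two balls by a thin tube in this complement and obtain a ball $B$ satisfying \eqref{eq:ball}.

In both cases, it remains to bring the handle into $B$. Every component of $\Phi(X')$ has connected boundary, so $\operatorname{int}B\setminus\Phi(X')$ is connected. Hence there is an embedded arc $\tilde c\subset\operatorname{int}B$ which agrees with $\Phi(c)$ near its end points and otherwise misses $\Phi(X')$. By general position, it also misses $\infty$ and the arcs $\Phi(G)$. Lemma~\ref{lem:route}, with $S=\Phi(X'\cup Y\cup G)$, re-routes $\Phi(c)$ to $\tilde c$.

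We have obtained a move $\Phi'$ on $S'$, with at most $4g-2$ lifts, which maps $X'\cup c$ into $\operatorname{int}B$ and $Y$ outside $B$. For a sufficiently small compact neighborhood $U$ of $X'\cup c$, it is still a move on $U\cup Y\cup G$, and $\Phi'(U)\subset\operatorname{int}B$. Shrinking $Q$ towards its core gives a diffeomorphism $\chi$, supported near $Q$, which fixes $Y\cup G$ and maps $X$ into $U$. The move $\Psi=\Phi'\circ\chi$ has the required properties.
\end{proof}

\subsection{Uniform Reachability of All Tasks}
Let $P\subset\R^d$ be any compact $d$-dimensional manifold with boundary which contains $K$, and each component of which meets exactly one class. A regular sublevel set of a smoothed distance to $K$ provides such a $P$, after components which miss $K$ are discarded. We write $\beta_i(P)$ for its Betti numbers.

\begin{theorem}[Uniform reachability for $d\le3$]\label{thm:main}
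For $d\in\{2,3\}$, every task is uniformly reachable. More precisely, for every $\varepsilon>0$ there is a net $F$ of the form \eqref{eq:sys} with
\[
\sup_{x\in K}\|F(x)-\bar x(x)\|\le\varepsilon .
\]
It consists of at most $\beta_0(P)+4\beta_1(P)$ layers with a single non-zero weight, and of further layers whose total energy is at most $\varepsilon$. \eDef
\end{theorem}
\begin{proof}
A \emph{cavity} of a component of $P$ is a bounded component of its complement in $\R^d$. Place disjoint closed balls $T_1,\dots,T_m$ far from $P$. We send the components of $P$ into the balls of their classes, one at a time. Throughout, the current images of the remaining components and of the $T_j$ are pairwise disjoint embedded copies, and no $T_j$ lies in a cavity of a remaining component.

Choose a remaining component whose cavities contain no other remaining component. Let $X$ be its union with its cavities. Then $X$ is disjoint from the other remaining components and from the $T_j$, and $\partial X$ is connected by (T2).

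We arrange that $X$ lies in the interior of a ball $B\subset\R^d$ disjoint from all these other sets. For $d=2$ this holds already, since $X$ is a disc. For $d=3$, let $W$ be a thin outer collar of $X$, such that the other side $Y$ contains all the other sets in its interior. Apply Proposition~\ref{prop:split} with $G=\emptyset$. The resulting ball lies in $\R^3$, because $\infty\in\Psi(Y)$.

This move does not put any $T_j$ into a cavity of another remaining component $P'$. Indeed, a path from $T_j$ to $\infty$ which avoids $P'$ can be chosen inside $Y$, by diverting it along the connected surface $\partial Y$. Its image under $\Psi$ joins $\Psi(T_j)$ to $\infty$ and avoids $\Psi(P')$.

Let $j$ be the class of the chosen component. By (T1) and a contraction inside $B$, there is a chart with the following properties: $B$ is the ball of radius $10$ about the origin, $X$ lies in $\{\|y\|\le1,\ -\frac12\le t\le-\frac14\}$, and $T_j$ contains the translate of this set by $100$ in the $t$-direction. Take $\lambda=100$ on $\|y\|\le1$, supported in $\|y\|\le2$, and $\rho=1$ on $[-\frac12,\infty)$. This lift maps $X$ into $T_j$ and fixes the other sets, and its cut misses all of them. From now on the chosen component is carried along as a subset of $T_j$.

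When no component remains, each class lies in its ball. By (T1), a diffeomorphism maps each ball to within $\varepsilon/2$ of its target.

We have used one lift per component and, for $d=3$, at most $4g$ further lifts, where $g$ is the genus of one of its boundary surfaces. For $P\subset\R^3$, the genera of all boundary surfaces add up to $\beta_1(P)$. Thus there are at most $\beta_0(P)+4\beta_1(P)$ lifts in total.

Every map in this finite chain is continuous on a compact neighborhood of the current image of $K$. By Lemmas~\ref{lem:diffeo} and~\ref{lem:lift}, it is a uniform limit of nets there. These have one single-weight layer per lift, and otherwise arbitrarily small energy. Composing sufficiently accurate approximations gives $F$.
\end{proof}

For $\tanh$, the energy obeys an explicit bound which involves neither the margin nor the accuracy.

\begin{corollary}[Energy is bounded by topology]\label{cor:energy}
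If $\sigma=\tanh$, the net in Theorem~\ref{thm:main} can be chosen with total energy at most $\beta_0(P)+4\beta_1(P)+\varepsilon$. \eDef
\end{corollary}
\begin{proof}
For every $a>1$, the map $z_a(t)=t-\tanh(at)$ is proper and has three strictly monotone branches: increasing, decreasing, increasing. Given $a,n>1$, choose an increasing affine map $\psi_2$ which sends the critical values of $z_a$ to those of $z_n$. Define $\psi_1=z_a^{-1}\circ\psi_2^{-1}\circ z_n$ branch by branch. Then $\psi_1$ is an increasing homeomorphism, hence a locally uniform limit of diffeomorphisms, and $z_n=\psi_2\circ z_a\circ\psi_1$. So the layer in Lemma~\ref{lem:lift} can be taken with energy $a^2$, arbitrarily close to one.
\end{proof}

\subsection{A-priori Depth Bounds and Generalization}
We now return to trained nets.

\begin{corollary}[Depth bound from the margin alone]\label{cor:apriori}
Let $d\in\{2,3\}$, and fix $\sigma,q,r$. There is a finite number $N^*(\delta,\varepsilon)$ such that
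\[
\hat N(\varepsilon,D)\le N^*(\delta,\varepsilon)
\]
for all $D$, all $\gamma>0$, and all tasks with margin $\delta$. For $\sigma=\tanh$, such a number can be computed from rational $\delta,\varepsilon,q,r$, without any data. \eDef
\end{corollary}
\begin{proof}
Divide $[-1,1]^d$ into closed cubes of diameter less than $\delta/3$. Replace each class by the union of the cubes which meet it. The enlarged classes are still disjoint. Round the targets, by at most $\varepsilon/4$, to a fixed finite rational grid. Only finitely many tasks arise in this way. For each of them, Theorem~\ref{thm:main} gives a net with error less than $\varepsilon/4$. It has error at most $\varepsilon/2$ for the original task. Let $L$ and $\hat V$ bound the depths and costs of these finitely many nets, uniformly over initial points and targets in $[-1,1]^d$, and define $N^*$ by \eqref{eq:N}.

The strict error bound persists under small changes of the weights, so these can be rational. For a given rational net, the strict bound can be certified on a sufficiently fine grid, using the Lipschitz constant $\prod_k(1+\|A_k\|)$. A search over all pairs of nets and grids therefore terminates.
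\end{proof}

Since the depth can be fixed before sampling, generalization follows as well.

\begin{proposition}[Vanishing true risk]\label{prop:risk}
Let $d\in\{2,3\}$. Consider a task with margin $\delta$ whose targets are more than $4\varepsilon$ apart, and classify by the nearest target. Fix $N\ge N^*(\delta,\varepsilon)$, and draw $D$ samples independently from any distribution on $K$.

Then the misclassification probability of every optimal net is bounded by a random variable with mean at most $n/D$. This variable is zero with probability at least $1-n\exp(-pD)$. Here $n$ depends neither on $D$ nor on the distribution, and $p>0$ does not depend on $D$. \eDef
\end{proposition}
\begin{proof}
Partition $[-1,1]^d$ into $n$ cells of diameter less than $\min\{\delta,\varepsilon\exp(-\kappa N)\}$, with masses $p_1,\dots,p_n$. A point of $K$ which shares a cell with a sample has the class of that sample. By Corollary~\ref{cor:apriori} and Lemma~\ref{lem:OCP}(ii), it is mapped to within $2\varepsilon$ of its target, so it is classified correctly. Thus the risk is at most the total mass of the cells without a sample. This mass has mean $\sum_ip_i(1-p_i)^D\le n/D$. A union bound gives the second claim, with $p$ the least positive $p_i$.
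\end{proof}

\section{Examples -- Spirals, Links, and Knots}\label{sec:example}
We take $\sigma=\tanh$, two classes with distinct targets, and $\varepsilon$ small.

\paragraph{Two spirals.} Two disjoint spiral arcs in the plane, similar to the benchmark in \cite{FHS}, have disjoint disc neighborhoods. By (T1) and Lemma~\ref{lem:diffeo}, they can be classified without any lift and with arbitrarily small energy. Such data therefore do not probe the topological difficulty.

\paragraph{Two linked rings.} Let the classes be the two circles of a Hopf link in $\R^3$. If all $\|A_k\|<1$, then the net is a diffeomorphism. It preserves the linking number and cannot map the circles into disjoint balls. On the other hand, one lift changes a crossing and splits the link. By the proof of Corollary~\ref{cor:energy}, the infimal energy of a net with error at most $\varepsilon$ is therefore exactly $1$.

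The proofs of Lemma~\ref{lem:OCP} and of Theorem~\ref{thm:dich}(i),(iii) remain valid under the input constraint $\|A_k\|\le\frac12$. With this constraint, the required depth for the two rings is thus of order $\log D$. Without it, the required depth is bounded.

\paragraph{A knot cast in a block.} Let $K_1$ be a knotted solid torus, and let $K_2$ be a solid ball from which a slightly larger tube has been removed. In Proposition~\ref{prop:split}, compressing the torus leaves a ball $X'$ and an arc $c$ which runs through the whole tunnel. Two lifts re-route $c$ to a short arc next to $X'$. A third lift takes the result out of the block. The classes then lie in disjoint balls. Hence three non-invertible layers suffice, whatever the knot.

\section{Discussion and Open Problems}\label{sec:conc}
For the architecture of \cite{FHS}, we have shown that depth bounds independent of the number of samples exist exactly for uniformly reachable tasks. In dimensions two and three, every task is of this kind. There, the reachability assumption can be dropped, and the depth can be fixed from the margin before any data are seen. As in \cite{FHS}, the statements on trained nets concern global minimizers of the OCP.

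We have not settled whether every task is uniformly reachable for $d\ge4$. The proof of Proposition~\ref{prop:split} uses that one side of a surface of positive genus always has a handle whose core is an arc, and that arcs can be kept apart by general position. In higher dimensions, handles with higher-dimensional cores occur, and these may be forced to intersect. By Theorem~\ref{thm:dich}, the required depth for any counterexample would be of order $\log D$.

Moreover, our bounds on the number of non-invertible layers and on the energy are explicit, whereas $N^*(\delta,\varepsilon)$ is only shown to be computable. A closed-form estimate would require control of the distortion of the diffeomorphisms between the lifts. It is open whether $N^*$ can be taken polynomial in $1/\delta$ for $d=3$.

\end{document}
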